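\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Ls}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{F^{\mathrm{cal}}}
\newcommand{\Fo}{F^{\mathrm{one}}}

\title[Dividend Calendars]{When Fixed Costs and Implementation Delays Lead to Dividend Calendars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a firm that must announce each dividend date a fixed time in advance, pays a fee on each date, and chooses the amount when the date arrives. Any number of announcements may be outstanding. First let payments have either sign, as in the model of Bayraktar and Egami, and let the reserve be a diffusion satisfying a growth condition. If some periodic calendar is profitable, there is a finite critical delay beyond which an exactly periodic calendar is optimal among all strategies, from the first payment on. Below the critical delay, overlapping announcements are useless. Next let dividends be nonnegative, let the reserve be a Brownian motion with positive drift, and let the fee $\lambda$ tend to zero with the delay fixed. In de Finetti's problem the loss of value has exact order $\lambda^{1/2}$, and explicit locally periodic calendars lose asymptotically at most $10/9$ times the minimum. Under a strictly binding solvency constraint the loss is asymptotic to an explicit multiple of $\lambda^{1/3}$, and all asymptotically optimal strategies become locally periodic.
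\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask when a firm that is free to choose its dividend dates will choose to pay by the calendar. We start from the model of Bayraktar and Egami \cite{BE}. A payment takes place $\Delta$ units of time after it is ordered, it costs a fee $\lambda$, and its size is decided on execution. In \cite{BE} the firm optimizes over two-threshold rules and may not order a payment while another is pending. We remove both restrictions. The state of the problem then includes an arbitrarily long list of pending dates, and the form of the solution changes.

Firms usually pay at regular intervals, whereas the standard models with fixed costs prescribe payments at hitting times; see \cite{JS}, \cite{P07} and \cite{BHP}. Papers that address this discrepancy impose a schedule, either deterministic \cite{KRS} or random \cite{ACT}, \cite{ALW}. Here the schedule is part of the solution. Impulse control with several pending orders is studied in \cite{BS} and \cite{BP}, with sizes fixed when the order is placed. Sizes chosen on execution appear in \cite{BE}, \cite{BE2} and recently \cite{HH}, with one pending order at a time. Time-dependent rules are known to arise from observation costs \cite{AEP}, but our firm observes its reserve continuously and for free. The closest idea that we know comes from maintenance theory, where planning time erodes the advantage of condition-based over time-based policies \cite{JTT}.

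We prove three results. The first is exact. It concerns general diffusions under a growth condition, with payments of either sign as in \cite{BE}. The value is the larger of two quantities, one for periodic calendars and one for strategies without overlap. If some calendar is profitable, then a calendar is optimal from the first payment on precisely when $\Delta$ is at least a finite critical delay (Theorem~\ref{th:exact}).

The other two results concern nonnegative dividends, for which a payment date no longer erases the past. We take a Brownian motion with positive drift, fix any $\Delta>0$, and let $\lambda\to0$. In de Finetti's problem the loss relative to the frictionless value has order $\lambda^{1/2}$, compared with $O(\lambda^{2/3})$ without delay. Explicit calendars, whose period follows a forecast of the reserve, come within a factor $10/9$ of the least possible loss (Theorem~\ref{th:free}). We have not been able to remove this factor. Under a strictly binding solvency constraint, a case studied without delay in \cite{P03} and \cite[Remark 5.1]{BE}, the result is sharp. The calendars are asymptotically optimal, and every asymptotically optimal family of strategies has the same local period (Theorem~\ref{th:bind}).

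The cost of a \emph{given} fine grid is well understood. The corrections that we use go back to Chernoff \cite{Ch} and Siegmund \cite{Si}; see also \cite{AGP}, \cite{BGK} and \cite{DW}, and \cite{CG} for grids with a smooth density. Our main task is to bound the loss from below over all schedules, which may be irregular on every scale and may depend on the reserve.

The paper proceeds as follows. Section 2 describes the model, and Section 3 treats payments of either sign. Section 4 states the results for nonnegative dividends and constructs the calendars. Section 5 proves the lower bounds.

\section{Statement of the Problem}

Let $W$ be a standard Brownian motion with augmented filtration $(\F_t)$, and fix $\alpha,\lambda,\Delta>0$. The uncontrolled reserve solves
\[
dX^0_t=\mu(X^0_t)\,dt+\sigma(X^0_t)\,dW_t,\qquad X^0_0=x>0,
\]
and is absorbed at $0$ at time $\tau^0$. We assume that $\mu$ and $\sigma$ have at most linear growth and are locally Lipschitz on $(0,\infty)$, that $\sigma>0$ there, and that $0$ is accessible. We also assume that
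\begin{equation}\label{eq:growth}
\mu(y)\le\alpha_0(y+K),\quad y>0,\qquad\text{for some }\alpha_0\in(0,\alpha),\ K\ge0 .
\end{equation}

A strategy $\nu=(S_i,\xi_i)_{i\ge1}$ consists of dates and amounts. The dates take values in $[0,\infty]$, increase strictly while finite, tend to infinity, and satisfy
\begin{equation}\label{eq:notice}
\{S_i\le t\}\in\F_{(t-\Delta)^+},\qquad t\ge0 .
\end{equation}
Thus the dates in $[0,\Delta]$ are fixed at time $0$, and any later date is announced at the stopping time $S_i-\Delta$. A strategy has \emph{no overlap} if $S_{i+1}\ge S_i+\Delta$ for all $i$.

Between dates the controlled reserve $X$ has the dynamics of $X^0$. It is absorbed at $0$ at the ruin time $\tau$. On $A_i=\{S_i<\infty,\ X_{S_i-}>0\}$ it jumps to $X_{S_i}=X_{S_i-}-\xi_i\ge0$. The amount $\xi_i$ is $\F_{S_i}$-measurable, vanishes off $A_i$, and satisfies $\E[e^{-\alpha S_i}|\xi_i|]<\infty$. The firm maximizes
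\[
J^\nu(x)=\limsup_{n\to\infty}\sum_{i\le n}\E^x\big[e^{-\alpha S_i}(\xi_i-\lambda);A_i\big].
\]
The fee is due on each announced date that the firm lives to see, whatever the amount.

In Section 3 a negative amount, that is, a contribution by the shareholders, is allowed. This agrees with \cite{BE}, where the reserve is reset to its target even if it has fallen below the target during the delay. From Section 4 on we require $\xi_i\ge0$.

\section{Characterization of the Value Function}

For $a\ge0$ and a stopping time $S$ put
\[
N(a,S)=\E^a\big[e^{-\alpha S}(X^0_S-\lambda);S<\tau^0\big]-a,\qquad
Q(a,S)=\E^a\big[e^{-\alpha S};S<\tau^0\big].
\]
A firm that starts from $a$, resets its reserve to $a$ at time $S$, and repeats this cycle is worth $a+N/(1-Q)$. Define
\begin{equation}\label{eq:F}
\Fc=\sup_{a\ge0,\,T>0}\frac{N(a,T)}{1-Q(a,T)},\qquad
\Fo_\Delta=\sup_{a\ge0,\,\theta}\frac{N(a,\theta+\Delta)}{1-Q(a,\theta+\Delta)},\qquad
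F_\Delta=\Fc\vee\Fo_\Delta ,
\end{equation}
where $T$ is deterministic and $\theta$ is a stopping time. Both suprema are nonnegative, as $a=0$ shows. We say that some calendar is \emph{profitable} if $\Fc>0$.

\begin{theorem}\label{th:exact}
Under the assumptions of Section 2, let payments have either sign.

\emph{(i)} The supremum of $J^\nu(x)$ over all strategies with a given first date $S_1$ is
\begin{equation}\label{eq:value}
\E^x\big[e^{-\alpha S_1}(X^0_{S_1}-\lambda+F_\Delta);S_1<\tau^0\big].
\end{equation}

\emph{(ii)} Suppose that $\Fc>0$. Then $\Fc$ is attained at some $(a^*,T^*)$, and there is $\Delta_c\in[T^*,\infty)$ with the following properties. If $\Delta\ge\Delta_c$, then $F_\Delta=\Fc$, and \eqref{eq:value} is attained by resetting the reserve to $a^*$ on the dates $S_1+jT^*$, $j\ge0$. If $\Delta<\Delta_c$, then $F_\Delta=\Fo_\Delta>\Fc$, and \eqref{eq:value} is approached by strategies with no overlap.
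\end{theorem}

We use two standard facts about one-dimensional diffusions. The functions $N(a,T)$ and $Q(a,T)$ are continuous on $[0,\infty)\times(0,\infty)$, and for $a,t>0$ the law of $X^0_t$ under $\p^a$ charges every open subinterval of $(0,\infty)$.

\begin{lemma}\label{lem:bounds}
We have $F_\Delta\le K$. The function $\Delta\mapsto\Fo_\Delta$ is nonincreasing and right-continuous, and it tends to $0$ at infinity. If $\Fc>0$, then $\Fc$ is attained.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, It\^o's formula and Fatou's lemma,
\begin{equation}\label{eq:b1}
N+\lambda Q\le\alpha K\,\E^a\int_0^{S\wedge\tau^0}e^{-\alpha t}dt\le K(1-Q),
\end{equation}
so $F_\Delta\le K$. Since $e^{-\alpha_0t}(X^0_t+K)$ is a nonnegative supermartingale,
\begin{equation}\label{eq:b2}
N(a,S)\le e^{-(\alpha-\alpha_0)T}(a+K)-a\qquad\text{if }S\ge T .
\end{equation}
Hence $\Fo_\Delta\to0$. The class of times $\theta+\Delta$ shrinks as $\Delta$ grows, so $\Fo_\Delta$ is nonincreasing. For fixed $(a,\theta)$, the function $Q$ is right-continuous in $\Delta$, and $N$ is lower semicontinuous from the right by Fatou's lemma. The supremum is therefore lower semicontinuous from the right, and so right-continuous.

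Consider a maximizing sequence for $\Fc>0$. By \eqref{eq:b1}, $N(a,T)>0$ forces $Q\le\alpha KT/\lambda$ and $N\le\alpha KT$, so $T$ stays away from $0$. By \eqref{eq:b2}, $T$ and $a$ stay bounded. Continuity gives a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
(i) Write $F=F_\Delta$. By \eqref{eq:F},
\begin{equation}\label{eq:cycle}
\E^a\big[e^{-\alpha S}(X^0_S-\lambda+F);S<\tau^0\big]\le a+F
\end{equation}
for all $a\ge0$, whenever $S$ is a positive constant or has the form $\theta+\Delta$.

Fix a strategy and let $T_{n+1}=(S_{n+1}-\Delta)^+$. By \eqref{eq:notice}, $T_{n+1}$ is a stopping time and $S_{n+1}$ is $\F_{T_{n+1}}$-measurable. Condition on $\F_{S_n}$. On $\{T_{n+1}\le S_n\}$ the time $S_{n+1}-S_n$ is then a known constant. On $\{T_{n+1}>S_n\}$ it has the form $\theta+\Delta$, where $\theta$ is a stopping time of the increments of $W$ after $S_n$. In both cases the strong Markov property and \eqref{eq:cycle} apply, and we obtain
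\[
\E\big[e^{-\alpha S_{n+1}}(\xi_{n+1}-\lambda+X_{S_{n+1}}+F);A_{n+1}\big]\le\E\big[e^{-\alpha S_n}(X_{S_n}+F);A_n\big].
\]
It follows that
\[
\sum_{i\le n}\E\big[e^{-\alpha S_i}(\xi_i-\lambda);A_i\big]+\E\big[e^{-\alpha S_n}(X_{S_n}+F);A_n\big]
\]
is nonincreasing in $n$. For $n=1$ it equals \eqref{eq:value}, and its last term is nonnegative. This proves the upper bound.

Conversely, repeating any cycle from \eqref{eq:F} after $S_1$ respects \eqref{eq:notice}. It earns \eqref{eq:value} with $F_\Delta$ replaced by the ratio $N/(1-Q)$ of that cycle.

(ii) Let $\Delta_c=\inf\{\Delta>0:\Fo_\Delta\le\Fc\}$. By (i) and Lemma~\ref{lem:bounds}, only $\Delta_c\ge T^*$ remains to be proved. Suppose that $\Delta<T^*$ and $\Fo_\Delta\le\Fc=F$. Let $u(t,a)$ be the left side of \eqref{eq:cycle} for $S=t$, so that $u(T^*,a^*)=a^*+F>0$.

Take distinct $t,t'\in[\Delta,T^*)$ and start from $a^*$. At time $T^*-t$, observe the reserve $y$. Set the next date $t'$ later if $u(t',y)>u(t,y)$, and $t$ later otherwise. This date has the form $\theta+\Delta$, so \eqref{eq:cycle} applies to it. Always choosing $t$ already gives equality in \eqref{eq:cycle}. Continuity and full support therefore yield $u(t',\cdot)\le u(t,\cdot)$, and by symmetry the two functions are equal. The semigroup property now gives $u(T^*+j|t'-t|,a^*)=a^*+F$ for every $j\ge0$. This is impossible, because $u(s,a^*)\to0$ as $s\to\infty$ by \eqref{eq:b2}.
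\end{proof}

\begin{remark}
The assumptions hold for the four models of \cite{BE}: Brownian motion with drift, the Ornstein--Uhlenbeck process, the square-root process, and geometric Brownian motion measured from its ruin level, provided its growth rate is less than $\alpha$. If $\mu(a)>\alpha a$ for some $a>0$, then $N(a,T)+\lambda Q(a,T)>0$ for small $T$. Hence $\Fc>0$ for all small $\lambda$. In that case forbidding overlap is costly when the delay is long, since $\Fo_\Delta\to0$ while $F_\Delta$ is constant beyond $\Delta_c$.
\end{remark}

\section{Calendars for Nonnegative Dividends}

\subsection{The Frictionless Problem and Its Forecasts}
From now on $X^0_t=x+\mu t+W_t$ with $\mu>0$; unit volatility is a choice of monetary unit. Fix a solvency level $\underline a\ge0$. We require that $\xi_i\ge0$, and that $X_{S_i}\ge\underline a$ whenever $\xi_i>0$. De Finetti's problem is the case $\underline a=0$. Let $v_\lambda(x)$ be the supremum of $J^\nu(x)$ over these strategies.

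Let $\A f=\frac12f''+\mu f'$, and let $\psi$ be an increasing solution of $\A\psi=\alpha\psi$ with $\psi(0)=0$. It is concave up to a point $b>0$ and convex afterwards. Put $a=\underline a\vee b$, normalize $\psi'(a)=1$, and set $\gamma=\psi''(a)/2$. Without fee and delay the value function is
\[
V(y)=\psi(y\wedge a)+(y-a)^+,
\]
see \cite{JS} and \cite{P03}. Fix $x\in(0,a]$. The optimally controlled frictionless reserve is
\[
R_t=X^0_t-\sup_{u\le t}(X^0_u-a)^+,
\]
absorbed at $0$ at time $\tau^R$.

Let $p_t(y,z)$ be the transition density of $R$ before absorption. It is smooth on $(0,\infty)\times[0,a]^2$, positive for $y,z>0$, and zero for $y=0$. The Green function $\int_0^\infty e^{-\alpha t}p_t(y,z)\,dt$ is Lipschitz in $y$, uniformly in $z$, and
\begin{equation}\label{eq:green}
\int_0^\infty e^{-\alpha t}p_t(y,a)\,dt=2\psi(y).
\end{equation}
For $t>0$ define
\[
m_t=p_{t\wedge\Delta}(R_{(t-\Delta)^+},a),\qquad s_t=\int_0^a p_{t\wedge\Delta}(R_{(t-\Delta)^+},z)\,dz .
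\]
These are the density of $R_t$ at the barrier and the probability of survival to time $t$, as forecast when a date at $t$ has to be announced. Both are continuous in $t$, and both are positive exactly when $t<\tau^R+\Delta$.

Let $H$ be the first ascending ladder height of a random walk with standard normal steps, and let $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$. We use the known identities (\cite[Chapter X]{Si}, \cite{CP})
\begin{equation}\label{eq:ladder}
\frac{\E H^2}{2\E H}=\rho=\frac1{2\pi}\int_\R\log\Big(\frac{k^2/2}{1-e^{-k^2/2}}\Big)\frac{dk}{k^2},
\qquad \frac{\E H^3}{3\E H}=\rho^2+\frac14 .
\end{equation}

We treat two cases, with the following notation. The borderline case $\underline a=b$ is not considered.
\[
\begin{array}{llll}
\text{\emph{free case}, }\underline a<b: & \beta=1, & \kappa=\alpha/8, & a_h=a-\rho\sqrt h;\\[2pt]
\text{\emph{binding case}, }\underline a>b: & \beta=1/2, & \kappa=\gamma\rho>0, & a_h=a.
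\end{array}
\]
Put $\eps=\lambda^{1/(1+\beta)}$. On $\{s_t>0\}$ let
\begin{equation}\label{eq:period}
h_t=\Big(\frac{s_t}{\beta\kappa m_t}\Big)^{1/(1+\beta)},\qquad \M(dt,d\omega)=e^{-\alpha t}\,\frac{s_t}{h_t}\,dt\,\p(d\omega).
\end{equation}
The measure $\M$ is finite, because $\E\int_0^\infty e^{-\alpha t}m_t\,dt=2\psi(x)$. Denote its mass by $|\M|$. The number $h_t$ minimizes $\kappa m_th^\beta+s_t/h$, so
\begin{equation}\label{eq:C}
C:=\E\int_0^\infty e^{-\alpha t}\inf_{h>0}\Big(\kappa m_th^\beta+\frac{s_t}h\Big)dt=\Big(1+\frac1\beta\Big)|\M|\in(0,\infty).
\end{equation}

\subsection{A Rule for the Calendar and the Main Results}
The \emph{forecast calendar} with parameters $\ell>0$ and $M>1$ is built in three stages.

\smallskip\noindent\underline{First stage}: At time $(j\ell-\Delta)^+$ compute $\eta_j$, the truncation of $h_{j\ell}$ to $[1/M,M]$. Put $\eta_j=1$ if $j=0$ or $s_{j\ell}=0$.

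\smallskip\noindent\underline{Second stage}: Divide $(j\ell,(j+1)\ell]$ into $\lceil\ell/(\eps\eta_j)\rceil$ intervals of equal length $h(j)$, and announce their right endpoints as dates.

\smallskip\noindent\underline{Third stage}: On each of these dates pay the excess of the reserve over $a_{h(j)}$, if there is any.

\smallskip
For small $\lambda$ this strategy is admissible. We write $\Ls^\nu=V(x)-J^\nu(x)$ for the loss of a strategy $\nu$. In both theorems below, the reserve is a Brownian motion with positive drift, dividends are nonnegative, and $\Delta>0$ and $x\in(0,a]$ are fixed.

\begin{theorem}\label{th:free}
In the free case, $C=\E\int_0^\infty e^{-\alpha t}\sqrt{\alpha m_ts_t/2}\,dt$ and
\[
\frac9{10}\,C\le\liminf_{\lambda\to0}\frac{V(x)-v_\lambda(x)}{\lambda^{1/2}}\le\limsup_{\lambda\to0}\frac{V(x)-v_\lambda(x)}{\lambda^{1/2}}\le C .
\]
Forecast calendars with suitable parameters lose $(C+o(1))\lambda^{1/2}$.
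\end{theorem}

\begin{theorem}\label{th:bind}
In the binding case, $C=3(\gamma\rho/2)^{2/3}\,\E\int_0^\infty e^{-\alpha t}m_t^{2/3}s_t^{1/3}dt$ and
\[
V(x)-v_\lambda(x)=(C+o(1))\lambda^{1/3}\qquad\text{as }\lambda\to0 .
\]
Forecast calendars with suitable parameters lose $(C+o(1))\lambda^{1/3}$. Conversely, consider any strategies $\nu^\lambda$ with this loss, and let $g^\lambda(t)=S_{i+1}-S_i$ for $S_i\le t<S_{i+1}$, where $S_0=0$. Then
\begin{equation}\label{eq:rigid}
\frac{g^\lambda(t)}{\lambda^{2/3}h_t}\longrightarrow1\qquad\text{in $\M$-measure.}
\end{equation}
\end{theorem}

\begin{remark}
Without delay, paying down to $a$ whenever the reserve reaches $a+z$ earns $\psi(x)(z-\lambda)/(\psi(a+z)-\psi(a))$. With the best $z$, the loss is $O(\lambda^{2/3})$ in the free case and $O(\lambda^{1/2})$ in the binding case. Thus every positive delay changes the exponent.
\end{remark}

\subsection{The Loss of a Calendar}
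Let $V_h(y)$ be the expected discounted dividends, without fees, when the reserve starts from $y$ and the excess over $a_h$ is paid on the dates $h,2h,\dots$.

\begin{lemma}\label{lem:periodic}
As $h\to0$, we have $\psi(y)-V_h(y)=2\kappa h^\beta\psi(y)+o(h^\beta)$ uniformly in $y\in[0,a]$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first date with a positive payment, with $\theta=\infty$ if ruin comes first, and let $\xi$ be that payment. If ruin is ignored, then given the reserve on the preceding date, $\xi/\sqrt h$ is a normal variable conditioned to be positive. Its variance before conditioning is $1$ and its mean is bounded above. So $\xi/\sqrt h$ has Gaussian tails, uniformly in $y$ and in small $h$.

Put $D_h=\psi-V_h$. Optional stopping and the Markov property give
\begin{equation}\label{eq:renew}
\psi(y)=\E^y\big[e^{-\alpha\theta}\psi(a_h+\xi)\big],\qquad
D_h(y)=\E^y\Big[e^{-\alpha\theta}\Big(\int_{a_h}^{a_h+\xi}(\psi'-1)+D_h(a_h)\Big)\Big].
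\end{equation}
Taking $y=a_h$ in both identities, we get
\[
\frac{D_h(a_h)}{\psi(a_h)}=\frac{\E^{a_h}\big[e^{-\alpha\theta}\int_{a_h}^{a_h+\xi}(\psi'-1)\big]}{\E^{a_h}\big[e^{-\alpha\theta}\int_{a_h}^{a_h+\xi}\psi'\big]} .
\]
Under $\p^{a_h}$ the pair $(\theta,\xi/\sqrt h)$ converges in law to $(0,H)$. In the binding case $\psi'(a+z)-1\sim2\gamma z$, so the ratio is asymptotic to $\gamma\sqrt h\,\E H^2/\E H$. In the free case $\psi'(a+z)-1\sim\alpha z^2$, so it is asymptotic to $\alpha h\,\E\int_0^H(z-\rho)^2dz/\E H$. By \eqref{eq:ladder}, both expressions equal $2\kappa h^\beta$.

For general $y$, the integral in \eqref{eq:renew} contributes $O(h^{\beta+1/2})$. The first identity in \eqref{eq:renew} gives $\E^ye^{-\alpha\theta}=\psi(y)/\psi(a)+O(\sqrt h)$. The lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
In both cases there are parameters $\ell(\lambda)$ and $M(\lambda)$ for which the forecast calendar loses $(C+o(1))\eps^\beta$.
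\end{proposition}

\begin{proof}
Fix $\ell$ and $M$. By the Markov property, the expected discounted dividends are
\[
\sum_{j\ge0}e^{-\alpha j\ell}\,\E\big[V_{h(j)}(X_{j\ell})-e^{-\alpha\ell}V_{h(j)}(X_{(j+1)\ell})\big].
\]
Insert Lemma~\ref{lem:periodic}. The leading terms telescope to $\psi(x)=V(x)$. As $\lambda\to0$, the mesh tends to $0$ and the payment levels tend to $a$. Hence, almost surely, $X\to R$ locally uniformly and $\tau\to\tau^R$. Adding the fees and using $\lambda=\eps^{1+\beta}$, we find that $\eps^{-\beta}\Ls^\nu$ converges to
\[
\sum_{j\ge0}\E\Big[2\kappa\eta_j^\beta e^{-\alpha j\ell}\big(\psi(R_{j\ell})-e^{-\alpha\ell}\psi(R_{(j+1)\ell})\big)+\frac1{\eta_j}\int_{j\ell}^{(j+1)\ell}e^{-\alpha t}1_{\{t<\tau^R\}}dt\Big].
\]
Condition the $j$th term on $\F_{(j\ell-\Delta)^+}$, which determines $\eta_j$. By \eqref{eq:green} and the Chapman--Kolmogorov equation, the sum equals
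\[
\sum_{j\ge0}\E\int_{j\ell}^{(j+1)\ell}e^{-\alpha t}\Big(\kappa m_t\eta_j^\beta+\frac{s_t}{\eta_j}\Big)dt .
\]
By dominated convergence this tends to $C$ as $\ell\to0$ and then $M\to\infty$. A diagonal choice of parameters completes the proof.
\end{proof}

\section{Can Any Other Strategy Do Better?}

Throughout this section $B$ is a standard Brownian motion and $P_t$ is its semigroup. The standard normal distribution function and density are $\Phi$ and $\phi$.

\subsection{Reduction to Short Windows}
For a strategy $\nu$ define the random measure
\[
\Lambda(dt)=\big(\gamma+\alpha(X_t-a)\big)1_{\{X_t>a\}}dt+\sum_i1_{A_i}\Big(\lambda+\int_{X_{S_i}}^{X_{S_i-}}(V'-1)\Big)\delta_{S_i}(dt).
\]
It is nonnegative. In the binding case, payments occur only above $a$, where $V'=1$. In the free case $\gamma=0$, and on $[0,a]$ we have $\psi'''=2\alpha\psi'-2\mu\psi''\ge2\alpha$. Hence
\begin{equation}\label{eq:quad}
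V'(y)-1\ge\alpha(a-y)_+^2\qquad\text{in the free case.}
\end{equation}
Since $(\alpha-\A)V(y)=(\gamma+\alpha(y-a))1_{\{y>a\}}$ and $V\ge0$, It\^o's formula gives
\begin{equation}\label{eq:loss}
\Ls^\nu\ge\E\int_{[0,\infty)}e^{-\alpha t}\Lambda(dt).
\end{equation}

Fix $L>0$, let $\delta=L\eps$, and take $\lambda$ so small that $\delta<\Delta$. Put $t'=(t+\delta-\Delta)^+$ and $\G_t=\F_{t'}$. Then $\G_t\subset\F_t$, and \emph{the dates in $(t,t+\delta]$ are $\G_t$-measurable}. This is where the delay enters. Averaging \eqref{eq:loss} over windows gives
\begin{equation}\label{eq:window}
e^{\alpha\delta}\eps^{-\beta}\Ls^\nu\ge\E\int_0^\infty e^{-\alpha t}Y_t\,dt,\qquad
Y_t=\frac{\E\big[\Lambda((t,t+\delta])\,\big|\,\G_t\big]}{L\lambda}\ge0 .
\end{equation}
In each case we bound $Y_t$ by an inequality for deterministic partitions $0=t_0<\dots<t_n=T$, whose gaps we denote by $g_i=t_i-t_{i-1}$.

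\subsection{The Free Case}
Given a partition, define $w$ on $[0,T]\times\R$ by $w(0,z)=z_+^2$ and
\[
w(t_i+s,\cdot)=P_sw(t_i,\cdot)-s\quad(0\le s<g_{i+1}),\qquad w(t_{i+1},\cdot)=w(t_{i+1}-,\cdot)^+ .
\]
Put $d=z_+^2-w$. This function measures the cost of restricting an optimal stopping problem to the partition. Integrating it in $z$, as in \cite{KS}, will bound the cost in our control problem.

\begin{lemma}\label{lem:free}
Suppose that all gaps are at most $g$. Then $0\le d\le g$, we have $d(t,z)\le2g\Phi(-z/\sqrt t)$ for $z>0$, and
\[
\int_0^\infty z\,d(T,z)\,dz\ge\frac{0.81}{8}\,\frac{T^2}n-g^{3/2}\sqrt T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on $d$.} Between partition points, $d_t-\frac12d_{zz}=1_{\{z<0\}}$. At each $t_i$ the function $d$ is replaced by $d\wedge z_+^2$. Hence $0\le d\le T$. For $z\le0$ we have $d=-w\le g$. The maximum principle on $z>0$ gives the Gaussian bound. Inside each gap, the derivatives of $d$ therefore also decay at a Gaussian rate as $z\to\infty$.

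\emph{Step 2: the slope of $w$.} We show by induction that $u=w(t_i,\cdot)$ satisfies $u'\ge2\sqrt u$ almost everywhere. This is clear for $i=0$. Assume it for $i$, and fix $s>0$ and $z\in\R$. Choose $y$ so that $Z=(z+B_s-y)_+$ satisfies $\E Z^2=P_su(z)$.

Since $\sqrt u$ has slope at least $1$ where it is positive, the function $f=u-(\cdot-y)_+^2$ stays positive once it is positive. Also $P_sf(z)=0$. So there is $z_1$ with $f\le0$ to the left of $z_1$ and $f\ge0$ to the right. It follows that
\[
s\,(P_sf)'(z)=\E\big[(z+B_s-z_1)f(z+B_s)\big]\ge0,
\]
that is, $(P_su)'(z)\ge2\E Z$. Since $\operatorname{Var}Z\le s$, we get $(P_su)'\ge2\sqrt{(P_su-s)^+}$. This completes the induction.

The function $w(t_i+s,\cdot)$ is strictly increasing and has a single zero. At that zero $\E Z^2=s$. Thus $c=(z-y)/\sqrt s$ solves $(1+c^2)\Phi(c)+c\phi(c)=1$. The left side is increasing, and at $c=0.47$ it is less than $0.9992$. So $c>0.47$, and
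\begin{equation}\label{eq:slope}
w_z\ge2\big(c\Phi(c)+\phi(c)\big)\sqrt s>1.35\sqrt s\qquad\text{at the zero of }w(t_i+s,\cdot).
\end{equation}

\emph{Step 3: a functional that ignores the truncations.} For $k>0$ put
\[
\Theta(y)=\int_0^{y^+}2\sqrt{r+k}\,dr,\qquad \Psi(t)=\int_\R\big[\Theta(z_+^2)-\Theta(w(t,z))\big]dz .
\]
Then $\Psi(0)=0$, and $\Psi$ is continuous because $\Theta(w^+)=\Theta(w)$. Let $t=t_i+s$ lie inside a gap, and let $z_0$ be the zero of $w(t,\cdot)$. Using $w_t=\frac12w_{zz}-1$ and integrating by parts, we obtain
\[
\Psi'(t)=\sqrt k\,w_z(t,z_0)+\lim_{z\to\infty}\Big[\int_{z_0}^z\Big(\frac{w_z^2}{2\sqrt{w+k}}+2\sqrt{w+k}\Big)-\sqrt{w(t,z)+k}\;w_z(t,z)\Big].
\]
The integrand is at least $2w_z$, by the arithmetic--geometric mean argument familiar from \cite{MM}. By Step 1 the limit is then at least $\lim_{z\to\infty}(2z^2-2z\sqrt{z^2+k})=-k$. Now \eqref{eq:slope} and Jensen's inequality give
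\[
\Psi(T)\ge0.9\sqrt k\sum_ig_i^{3/2}-kT\ge0.9\sqrt k\,T^{3/2}n^{-1/2}-kT .
\]
Choose $\sqrt k=0.45\sqrt{T/n}\le0.45\sqrt g$. The right side becomes $0.81\,T^2/(4n)$. On the other hand, since $\Theta$ is convex,
\[
\Psi(T)\le2\int_0^\infty(z+\sqrt k)\,d(T,z)\,dz .
\]
Step 1 gives $\int_0^\infty d(T,z)\,dz\le g\sqrt T$, and the lemma follows.
\end{proof}

A strategy could try to avoid this cost by keeping the reserve away from $a$. The next lemma shows that a good strategy cannot do so.

\begin{lemma}\label{lem:density}
In the free case, consider a sequence $\lambda\to0$ and strategies with $\Ls^\nu=O(\eps)$. For $\theta\in(0,1)$ let $\Omega_\theta$ be the set of $(t,\omega)$ for which
\[
\p(X_{t+\delta}>0\mid\G_t)\ge(1-\theta)s_t,\qquad
\p(X_t\ge a-z\mid\G_t)\ge(1-\theta)m_tz\quad\text{for all }z\in[\theta\sqrt\delta,\sqrt\delta/\theta].
\]
Then, along a subsequence that does not depend on $\theta$ or $L$,
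\[
\lim_{L\to\infty}\limsup_{\lambda\to0}\M(\Omega_\theta^c)=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $X$ converges to $R$.} Let $D_t$ be the cumulative dividends. Let $D^\eta_t$ be the part paid out of reserves below $a-\eta$, namely
\[
D^\eta_t=\sum_{S_i\le t}\big(X_{S_i-}\wedge(a-\eta)-X_{S_i}\wedge(a-\eta)\big).
\]
By \eqref{eq:quad} and \eqref{eq:loss}, uniformly in $\eta>0$,
\begin{equation}\label{eq:deep}
\E\int_{[0,\infty)}e^{-\alpha t}dD^\eta_t=O(\eps/\eta^2),\qquad \E\int_0^\infty e^{-\alpha t}(X_t-a)^+dt=O(\eps).
\end{equation}
Pass to a subsequence along which these integrals tend to $0$ almost surely, for every rational $\eta>0$.

Write $D^R_t=\sup_{u\le t}(X^0_u-a)^+$. Considering the last payment made from above $a-\eta$, we see that $D_t\le D^R_t+\eta+D^\eta_t$. So on a compact subset of $[0,\tau^R)$ there is eventually no ruin, and $\limsup D_t\le D^R_t$. If $\liminf D_t<D^R_t$, then along a further subsequence $X$ exceeds $a$ by a fixed amount on a fixed interval next to a maximum point of $X^0$ in $[0,t]$. This is excluded by our choice of subsequence. Hence $D_t\to D^R_t$. By monotonicity, $X\to R$ locally uniformly on $[0,\tau^R)$. In particular, the first condition defining $\Omega_\theta$ fails on a set whose $\M$-measure tends to $0$.

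\emph{Step 2: the mass near $a$.} For small $\eta,z>0$ let
\[
f(r,y)=\int_{a-z}^ap_r\big((y+\eta)\wedge a,\,y'\big)\,dy',\qquad r>0,\ y\ge0 .
\]
This function is $C^1$ in $y$ and constant for $y\ge a-\eta$. It is nondecreasing in $y$, by coupling. Below $a-\eta$ we have $f_r=\A f$. Above $a-\eta$ we have $f_r=\frac12f_{yy}(r,(a-\eta)-)\le0=\A f$.

Therefore $f(t-u,X_u)$ is a submartingale in $u$ between dates and up to ruin. Suppose that $t$ is almost surely not a date, which excludes only countably many $t$. Letting $u\uparrow t$, we obtain
\begin{equation}\label{eq:mass}
\p(X_t\ge a-z-\eta\mid\G_t)\ge f(t-t',X_{t'})1_{\{X_{t'}>0\}}-\E[E_t\mid\G_t],
\end{equation}
where
\[
E_t=\sum_{S_i<t}\big[f(t-S_i,X_{S_i-})-f(t-S_i,X_{S_i})\big]+f(t-\tau,0)1_{\{\tau<t\}}\ge0 .
\]
By the Lipschitz property of the Green function, $y\mapsto\int_0^\infty e^{-\alpha r}f(r,y)\,dr$ has Lipschitz constant $O(z)$. It is constant above $a-\eta$ and is $O(z\eta)$ at $y=0$. With \eqref{eq:deep}, this gives
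\[
\E\int_0^\infty e^{-\alpha t}E_t\,dt=O\big(z(\eps/\eta^2+\eta)\big).
\]

Now take $\eta=\theta^2\sqrt\delta/4$ and $z=j\eta$ for $1\le j\le4\theta^{-3}$. Then $\eps/\eta^2=16/(\theta^4L)$. By Step 1, the first term on the right of \eqref{eq:mass}, divided by $z$, tends to $m_t$ on $\{s_t>0\}$. The measure $\M$ is absolutely continuous with respect to $e^{-\alpha t}dt\,d\p$, and $m_t>0$ holds $\M$-almost everywhere. By Markov's inequality,
\[
\p(X_t\ge a-(j+1)\eta\mid\G_t)\ge(1-\theta/2)\,m_t\,j\eta\qquad\text{for all these }j,
\]
outside a set whose $\M$-measure vanishes as $\lambda\to0$ and then $L\to\infty$.

Finally, given $z\in[\theta\sqrt\delta,\sqrt\delta/\theta]$, take the largest $j$ with $(j+1)\eta\le z$. Then $j\eta\ge(1-\theta/2)z$, and the second condition defining $\Omega_\theta$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
By Proposition~\ref{prop:upper}, it suffices to prove the lower bound for a sequence as in Lemma~\ref{lem:density}. Here $\eps=\sqrt\lambda$.

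Fix $G>0$ and a window $(t,t+\delta]$. Add at most $L/G$ dates without payment, in a $\G_t$-measurable way, so that all gaps in the window are at most $G\eps$. Read the dates backwards from $t+\delta$. They form a partition of $[0,\delta]$ with, say, $n$ gaps. For this partition put
\[
U(r,z)=\int_z^\infty d(r,y)\,dy .
\]
Between partition points, $U_r-\frac12U_{zz}=z^-$ and $U_z=-d\le0$. At a partition point, $U(t_i-,\cdot)\ge U(t_i,\cdot)$ and $d(t_i,z)\le z_+^2$.

Follow the process $U(t+\delta-u,\,a-X_u)$ for $u\in[t,t+\delta]$. Between dates its drift is $-(X_u-a)^++\mu d\ge-(X_u-a)^+$. At a date it falls by at most $\int_{X_{S_i}}^{X_{S_i-}}(a-y)_+^2dy$. It ends at $0$, unless ruin occurs, in which case its value is $o(\delta^2)$ by Lemma~\ref{lem:free}. By \eqref{eq:quad}, the part of $\Lambda((t,t+\delta])$ other than fees therefore has $\F_t$-conditional mean at least $\alpha U(\delta,a-X_t)-o(\delta^2)$. Consequently
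\[
L\lambda Y_t\ge\alpha\int_0^\infty d(\delta,z)\,\p(X_t\ge a-z\mid\G_t)\,dz+\lambda\Big(n-1-\frac LG\Big)^+\p(X_{t+\delta}>0\mid\G_t)-o(\delta^2).
\]

By the pointwise bounds of Lemma~\ref{lem:free}, the values of $z$ outside $[\theta\sqrt\delta,\sqrt\delta/\theta]$ contribute at most $c_0\theta^2G\eps\delta$ to $\int_0^\infty z\,d(\delta,z)\,dz$, where $c_0$ is an absolute constant. Hence, on $\Omega_\theta$,
\[
Y_t\ge(1-\theta)\Big[\frac{0.81\,\alpha m_t}8\,\frac Ln+s_t\frac nL\Big]-\alpha m_t\Big(\frac{G^{3/2}}{\sqrt L}+c_0\theta^2G\Big)-\frac1L-\frac1G-o(1),
\]
with a deterministic $o(1)$. The bracket is at least $0.9\sqrt{\alpha m_ts_t/2}=1.8\,s_t/h_t$, whatever $n$ is. Integrate over $\Omega_\theta$ in \eqref{eq:window}. Then let $\lambda\to0$, $L\to\infty$, $\theta\to0$ and $G\to\infty$, in that order. We obtain $\liminf\Ls^\nu/\eps\ge1.8\,|\M|=0.9\,C$.
\end{proof}

\subsection{The Binding Case}
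For a partition of $[0,T]$ and $\eta\in(0,1)$ define
\[
I=\int_0^T\E\big[B_u^+;\ B_u>B_{t_i}\text{ whenever }0<t_i<u\big]du,\qquad
\pi_\eta=\frac1T\sum_ig_i1_{\{|g_i-1|>\eta\}} .
\]

\begin{lemma}\label{lem:bind}
For every $\eta\in(0,1)$ there are $c\in(0,1]$ and a bounded nonincreasing function $e(T)\to0$ such that every partition satisfies
\[
\frac2\rho\,I+n-1\ge T\big(3+c(\pi_\eta-\eta)-e(T)\big).
\]
\end{lemma}

\begin{proof}
Consider a sequence of partitions with $T\to\infty$ along which $(2I/\rho+n)/T$ has a finite limit. We show that the limit is at least $3$, and that equality forces $\pi_\eta\to0$. The lemma then follows by a diagonal argument.

\emph{Step 1: an energy identity.} Let $q(0,z)=z_+$. Let $q$ solve the heat equation between partition points, and subtract $f_i=q(t_i-,\cdot)1_{(-\infty,0]}$ from it at $t_i$. By time reversal of $B$, we have $I=\int_0^Tq(t,0)\,dt$.

The function $r=q-z_+$ is nonnegative and has Gaussian tails. Inside each gap it solves $r_t=\frac12r_{zz}+\frac12\delta_0$. There,
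\[
\frac d{dt}\int_\R r=\frac12,\qquad
\frac d{dt}\int_{-\infty}^0|z|\,r=\frac12q(t,0),\qquad
\frac d{dt}\|r\|_2^2=q(t,0)-\|r_z\|_2^2 .
\]
Since $r(t_i,\cdot)$ and $f_i$ live on disjoint half-lines, integration in time yields
\begin{equation}\label{eq:energy}
\sum_i\int f_i\le\frac T2,\qquad \sum_i\int|z|f_i=\frac I2,\qquad
I=\int_0^T\|r_z\|_2^2\,dt+\sum_i\|f_i\|_2^2+\|r(T,\cdot)\|_2^2 .
\end{equation}

\emph{Step 2: one frequency at a time.} Write $\hat f(k)=\int e^{-ikz}f(z)\,dz$. Fix $k\ne0$, and put $A=k^2/2$ and $y(t)=\hat r(t,k)$. Inside each gap $y'=\frac12-Ay$. If $d_i$ is the increment of $y$ inside the $i$th gap, then solving this equation gives
\[
\int_{t_{i-1}}^{t_i}k^2|y|^2dt=\frac{|d_i|^2}{\tanh(Ag_i/2)}-\frac2A\operatorname{Re}d_i+\frac{g_i}{2A}.
\]
Let $\Sigma=\sum_i\hat f_i(k)$ and $Z=\sum_i\tanh(Ag_i/2)\le AT/2$. A sum of this form also appears in optimal design for the Ornstein--Uhlenbeck process \cite{KSt}. We have $\sum_id_i=\Sigma+y(T)$. By Cauchy--Schwarz and completing the square,
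\[
\int_0^Tk^2|y|^2dt\ge\frac{|\Sigma+y(T)-Z/A|^2}{Z}+\frac{AT/2-Z}{A^2}.
\]
Add $|y(T)|^2+\sum_i|\hat f_i|^2$ and minimize over $y(T)$. By Plancherel's theorem and \eqref{eq:energy},
\begin{equation}\label{eq:three}
2\pi I\ge\int_\R\Big[\frac{|\Sigma-Z/A|^2}{Z+1}+\frac{AT/2-Z}{A^2}+\frac{|\Sigma|^2}n\Big]dk .
\end{equation}
All three terms are nonnegative.

\emph{Step 3: the limit.} Pass to a subsequence along which $I/T\to\bar I$ and $n/T\to\bar n$. Since $\sum g_i=T$, we may assume that $T^{-1}\sum_i\delta_{g_i}$ converges weakly to a measure $\Gamma$ on $[0,\infty)$. It has mass $\bar n$, and $\int g\,d\Gamma\le1$. Then
\[
Z/T\to\bar Z(k)=\int\tanh(Ag/2)\,\Gamma(dg).
\]
By \eqref{eq:energy}, we may also assume that $2\Sigma/T\to\chi(k)$ pointwise, where $\chi$ is the Fourier transform of a subprobability measure on $(-\infty,0]$ with finite mean.

If $\bar Z\equiv0$, the middle term of \eqref{eq:three} and Fatou's lemma give $\bar I=\infty$. So $\bar n>0$, and $\bar Z(k)>0$ for $k\neq0$. Fatou's lemma now yields
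\begin{equation}\label{eq:limit}
2\pi\bar I\ge\int_\R\big[\Xi|\chi|^2-2\operatorname{Re}\chi+1\big]\frac{dk}{k^2},\qquad
\Xi=\frac{k^2}4\Big(\frac1{\bar Z}+\frac1{\bar n}\Big)\ge1 .
\end{equation}
The bracket is at least $|1-\chi|^2$. Hence $\chi(0)=1$, and we may replace $k^{-2}$ by $(k^2+s^2)^{-1}$ for any $s>0$.

By the inequality $y\ge1+\log y$, the bracket is also at least $\log\Xi+2\log|\chi e^{1-\chi}|$. The function $\chi e^{1-\chi}$ is bounded and analytic in the upper half-plane and continuous up to $\R$. The Poisson--Jensen inequality therefore gives
\[
\int_\R\frac{\log|\chi e^{1-\chi}|}{k^2+s^2}\,dk\ge\frac\pi s\big(\log\chi(is)+1-\chi(is)\big).
\]
The right side is $O(s)$, because the finite mean gives $1-\chi(is)=O(s)$. Letting $s\to0$, we conclude that $2\pi\bar I\ge\int_\R k^{-2}\log\Xi\,dk$.

Since $\tanh$ is increasing and strictly concave on $[0,\infty)$, we have $\bar Z\le\bar n\tanh(A/2\bar n)$. The inequality is strict for all $k\ne0$ unless $\Gamma=\bar n\,\delta_{1/\bar n}$. Thus $\Xi\ge(A/\bar n)/(1-e^{-A/\bar n})$, and \eqref{eq:ladder} gives $\bar I\ge\rho/\sqrt{\bar n}$. Therefore
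\[
2\bar I/\rho+\bar n\ge2\bar n^{-1/2}+\bar n\ge3 .
\]
Equality requires $\Gamma=\delta_1$. In that case the gaps with lengths in $[1-\eta,1+\eta]$ have total length $T-o(T)$, so $\pi_\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bind}]
The upper bound is Proposition~\ref{prop:upper}. For the rest, consider any strategies $\nu^\lambda$. Here $\eps=\lambda^{2/3}$, so $\delta^{3/2}=L^{3/2}\lambda$.

\emph{Step 1: one window.} Every positive payment leaves at least $a$ in the reserve, so $X\ge R$. Fix $t>0$ and work on $\{s_t>0\}$. The dates in $(t,t+\delta)$, measured from $t$, form a $\G_t$-measurable partition of $[0,\delta]$. Let $n$ and $I$ refer to it.

Put $\tilde B_u=X^0_{t+u}-X^0_t$, and suppose that $R_t=a-z$ with $z\le K_0\sqrt\delta$, where $K_0$ is fixed. For small $\delta$, ruin in the window has conditional probability $o(1)$. In its absence, $X_{t+u}>a$ whenever $\tilde B_u>z$ and $\tilde B_u>\tilde B_{t_i}$ for all $0<t_i\le u$. Moreover, the law of $\tilde B$ on $[0,\delta]$ is within $o(1)$ of Wiener measure in total variation. Given $\F_t$, the expected time spent above $a$ in the window is therefore at least
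\[
\int_0^\delta\p\big(B_u>z,\ B_u>B_{t_i}\text{ whenever }0<t_i<u\big)\,du-o(\delta),
\]
uniformly in $z$ and in the partition.

Given $\G_t$, the density of $R_t$ on $[a-K_0\sqrt\delta,a]$ is $m_t+o(1)$ uniformly. Integrate the last bound over $z$. The omitted range $z>K_0\sqrt\delta$ accounts for at most $\delta^{3/2}\E(B_1-K_0)^+$ of $I$, and $I\le\delta^{3/2}$. Since $K_0$ is arbitrary, we obtain, after adding the fees,
\[
L\lambda Y_t\ge\gamma m_tI+\lambda(n-1)s_{t+\delta}-o(\lambda).
\]
The error term is random, but it does not depend on the strategy.

Now measure time in units of $\eps h_t$. The window has length $L/h_t$, and $I$ is divided by $\lambda h_t^{3/2}$. By \eqref{eq:period}, $\gamma m_th_t^{3/2}=2s_t/\rho$. Lemma~\ref{lem:bind} gives
\[
Y_t\ge\frac{s_t}{h_t}\big(3+c(\pi_\eta(t)-\eta)-e(L/h_t)\big)-o(1),
\]
where $\pi_\eta(t)$ refers to the rescaled partition. Since $Y_t\ge0$, the error can be taken to be at most $4s_t/h_t$. By \eqref{eq:window} and dominated convergence,
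\begin{equation}\label{eq:final}
e^{\alpha\delta}\lambda^{-1/3}\Ls^{\nu^\lambda}\ge\int\big(3+c(\pi_\eta(t)-\eta)-e(L/h_t)\big)\,d\M-o(1).
\end{equation}
Drop $\pi_\eta\ge0$, and let $\lambda\to0$, $L\to\infty$ and $\eta\to0$. This gives $\liminf\lambda^{-1/3}\Ls^{\nu^\lambda}\ge3|\M|=C$.

\emph{Step 2: local periodicity.} Suppose that $\lambda^{-1/3}\Ls^{\nu^\lambda}\to C$. Then \eqref{eq:final} gives
\[
\limsup_{L\to\infty}\,\limsup_{\lambda\to0}\int\pi_\eta(t)\,d\M\le\eta|\M| .
\]
The gaps of the partition are true gaps between dates, except possibly the first and the last. Hence the fraction of $u\in(t,t+\delta)$ for which $|g^\lambda(u)/(\eps h_t)-1|>\eta$ is at most $\pi_\eta(t)+\min(1,4h_t/L)$.

Integrate this bound with respect to $\M$. As $\delta\to0$, we may replace $h_t$ by $h_u$ at the price of doubling $\eta$, because $h$ is positive and continuous on $\{s_t>0\}$. We may also shift the density of $\M$ from $t$ to $u$, because translations are continuous in $L^1$. Letting $L\to\infty$, we obtain
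\[
\limsup_{\lambda\to0}\M\big(|g^\lambda(u)/(\eps h_u)-1|>2\eta\big)\le\eta|\M| .
\]
Since $\eta$ is arbitrary, \eqref{eq:rigid} follows.
\end{proof}

\section{Conclusion}

A fixed cost and a notice period can make a dividend calendar optimal once announcements are allowed to overlap. For payments of either sign, and when some calendar is profitable, this happens exactly beyond a finite critical delay. For nonnegative dividends from a Brownian reserve with a strictly binding solvency constraint, it happens asymptotically at every positive delay as the fee vanishes. In de Finetti's problem we have identified the order of the loss and shown that calendars are within a factor $10/9$ of the best. We conjecture that the factor is $1$. This would follow from Lemma~\ref{lem:free} with $0.81$ replaced by $1$, and we leave it open.

\end{document}
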